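# A linear-algebra proof of the solution existence theorem for pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Kien, Yao and Yen showed that a variational inequality on a closed convex subset of a real reflexive Banach space, with a pseudomonotone operator continuous on finite-dimensional subspaces, is solvable if and only if either of two coercivity conditions holds. Their proof rests on a finite-dimensional theorem obtained by degree theory. We give a short self-contained proof whose finite-dimensional part is an induction based on one linear dependence. That part involves no fixed point theorem, KKM principle, separation, minimization or limit. The only theorem of analysis we quote is the weak compactness of bounded closed convex sets. The version for lower semicontinuous pseudomonotone multifunctions with nonempty values follows without Michael's selection theorem.

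**Keywords** Variational inequality · Generalized variational inequality · Pseudomonotone operator · Solution existence · Linear dependence

## 1 Introduction

Existence theorems for a variational inequality (VI) on an unbounded set usually assume some form of coercivity. For operators that are pseudomonotone in the sense of Karamardian, suitable coercivity conditions are also necessary for solvability. Facchinei and Pang [7, Theorem 2.3.4] established such a characterization in $\mathbb R^n$, and related results in Banach spaces appear in [5]. The main theorem of Kien, Yao and Yen carries the characterization to reflexive spaces. The terminology is recalled at the end of this section.

**Theorem 1.1** ([12, Theorem 3.1]) *Let $K$ be a nonempty closed convex subset of a real reflexive Banach space $X$. Let $F:K\to X^*$ be pseudomonotone and continuous on finite-dimensional subspaces. The following are equivalent.*

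(a) *For some $x^{\rm ref}\in K$, the set*
$$L_<(F,x^{\rm ref}):=\{x\in K:\langle F(x),x-x^{\rm ref}\rangle<0\}$$
*is bounded (possibly empty).*

(b) *For some open ball $\Omega$ and some $x^{\rm ref}\in K\cap\Omega$,*
$$\langle F(x),x-x^{\rm ref}\rangle\ge0\quad\forall x\in K\cap\partial\Omega. \tag{1.1}$$

(c) $\mathrm{VI}(K,F)$ *has a solution.*

*Moreover, if for some $x^{\rm ref}\in K$ the set*
$$L_\le(F,x^{\rm ref}):=\{x\in K:\langle F(x),x-x^{\rm ref}\rangle\le0\}$$
*is bounded, then $\mathrm{SOL}(K,F)$ is nonempty and bounded.*

The difficulty lies in (b) $\Rightarrow$ (c), and more precisely in solving finitely many inequalities $\langle F(x_i),y-x_i\rangle\le0$ simultaneously. In [12] this is done by restricting the problem to finite-dimensional subspaces and applying the degree-theoretic result of [7]. Another standard route uses the Knaster–Kuratowski–Mazurkiewicz (KKM) principle, which is equivalent to Brouwer's theorem; see [6] for the monotone case.

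It is known that Brouwer's theorem can be avoided. Crouzeix [4] gave an elementary existence proof for monotone VIs on compact sets in finite dimensions. Closest to our work is the elementary proof, by Granas and Lassonde [9, 10], of the KKM principle for closed convex sets; see also [14]. They obtain by induction points lying in all but one of the sets, minimize the largest distance to the sets over the polytope spanned by these points, and perturb the minimizer to reach a contradiction. Ben-El-Mechaiekh [1] derives the same principle from Klee's intersection theorem, which he proves by strict separation and a second induction. Either argument, followed by Minty's lemma and a localization, yields Theorem 1.1. These are the simplest earlier routes known to us.

Our aim is to remove the analysis from the finite step altogether. We keep the induction of Granas and Lassonde. The metric, the minimization and the perturbation are replaced by one fact: $m-1$ homogeneous linear equations in $m$ unknowns have a nonzero solution. The required point is then given by a formula.

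Splitting a linear dependence by signs is the device in Radon's proof of Helly's theorem [16], and passing to positive parts is familiar for matrices with nonpositive off-diagonal entries [8]. The statement of our Lemma 2.1 is a known special case of the KKM principle. Our contribution is its proof, which we have not found in the literature. The remaining steps are standard and are written out in full. They are Minty's argument [15, 17], a localization as in [2, 13], and the two easy implications, proved as in [7, 12].

Section 2 proves Theorem 1.1 under a weaker continuity assumption. Section 3 deduces the corresponding theorem for generalized variational inequalities (GVIs). We do not treat the finite-dimensional results of [12] that have no monotonicity assumption, since those imply Brouwer's theorem.

Throughout, $X$ is a real reflexive Banach space and $K\subset X$ is nonempty, closed and convex. We use the classical fact that *every bounded closed convex subset of $X$ is weakly compact* [3, Chap. 3].

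For $F:K\to X^*$, the problem $\mathrm{VI}(K,F)$ asks for $u\in K$ such that $\langle F(u),y-u\rangle\ge0$ for all $y\in K$. Its solution set is $\mathrm{SOL}(K,F)$. The operator $F$ is *pseudomonotone* if, for all $x,y\in K$,
$$\langle F(y),x-y\rangle\ge0\ \Longrightarrow\ \langle F(x),x-y\rangle\ge0.$$
It is *upper sign continuous* [11] if, for all $u,w\in K$,
$$\langle F(u+t(w-u)),w-u\rangle\ge0\ \ \forall t\in(0,1)\ \Longrightarrow\ \langle F(u),w-u\rangle\ge0. \tag{1.2}$$
Letting $t\to0$ shows that (1.2) holds if $F$ is hemicontinuous, and in particular if $F$ is continuous on finite-dimensional subspaces.

## 2 Pseudomonotone VIs

The following statement contains Theorem 1.1.

**Theorem 2.1** *Let $F:K\to X^*$ be pseudomonotone and upper sign continuous. Then all the conclusions of Theorem 1.1 hold.*

The proof rests on one lemma, in which no continuity is assumed.

**Lemma 2.1** *Let $F:K\to X^*$ be pseudomonotone and let $x_1,\dots,x_m\in K$. Put*
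$$P=\operatorname{conv}\{x_1,\dots,x_m\},\qquad g_i(y)=\langle F(x_i),y-x_i\rangle.$$
*Then some $y\in P$ satisfies $g_i(y)\le0$ for all $i$.*

*Proof* If $y\in P$, then $0$ is a convex combination of the numbers $\langle F(y),x_i-y\rangle$, so one of them is nonnegative. Pseudomonotonicity therefore gives
$$\min_i g_i(y)\le0\quad\forall y\in P. \tag{2.1}$$
This settles the case $m=1$. Let $m>1$. By induction, for each $j$ there is $y_j\in P$ with $g_i(y_j)\le0$ for all $i\ne j$. Choose $c=(c_1,\dots,c_m)\ne0$ such that the $m$ sums
$$\sum_j c_j\,g_i(y_j),\qquad i=1,\dots,m,$$
have a common value $\tau$. This is possible because it imposes only $m-1$ homogeneous linear equations on $c$.

If no two $c_j$ have opposite signs, rescale $c$ so that $\sum_jc_j=1$. Then $y=\sum_jc_jy_j$ lies in $P$. Since the $g_i$ are affine, $g_i(y)=\tau$ for all $i$, and $\tau\le0$ by (2.1).

If both signs occur, we may assume $\tau\le0$, replacing $c$ by $-c$ if necessary. With $c_j^\pm=\max\{\pm c_j,0\}$, we then have, for every $i$,
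$$\sum_j c_j^+g_i(y_j)\le\sum_j c_j^-g_i(y_j).$$
One of $c_i^+,c_i^-$ is zero, so one of these two sums has only nonpositive terms. Hence the left-hand sum is nonpositive, and $y=\sum_jc_j^+y_j\big/\sum_jc_j^+$ is the required point. $\square$

*Proof of Theorem 2.1* (b) $\Rightarrow$ (c). The set $C=K\cap\bar\Omega$ is nonempty, convex and weakly compact. Its weakly closed subsets
$$\{y\in C:\langle F(x),y-x\rangle\le0\},\qquad x\in C,$$
have the finite intersection property by Lemma 2.1. So they have a common point $u$. Given $w\in C$ and $t\in(0,1)$, the choice $x=u+t(w-u)$ yields $\langle F(x),w-u\rangle\ge0$. By (1.2),
$$\langle F(u),w-u\rangle\ge0\quad\forall w\in C. \tag{2.2}$$

Put $z=u$ if $u\in\Omega$, and $z=x^{\rm ref}$ if $u\in\partial\Omega$. In both cases $z\in K\cap\Omega$ and $\langle F(u),z-u\rangle\le0$; the second case uses (1.1). For any $y\in K$, the point $(1-s)z+sy$ lies in $C$ when $s\in(0,1)$ is small. Then (2.2) gives
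$$0\le(1-s)\langle F(u),z-u\rangle+s\langle F(u),y-u\rangle\le s\langle F(u),y-u\rangle.$$
Thus $u\in\mathrm{SOL}(K,F)$.

(c) $\Rightarrow$ (a). If $x^{\rm ref}$ is a solution, then $L_<(F,x^{\rm ref})$ is empty by pseudomonotonicity.

(a) $\Rightarrow$ (b). Take any open ball containing $x^{\rm ref}$ and $L_<(F,x^{\rm ref})$. Its boundary misses $L_<(F,x^{\rm ref})$, which is (1.1).

Finally, $L_\le(F,x^{\rm ref})$ contains both $L_<(F,x^{\rm ref})$ and $\mathrm{SOL}(K,F)$. If it is bounded, then (a) holds, so $\mathrm{SOL}(K,F)$ is nonempty and bounded. $\square$

**Remark 2.1** The proof of Lemma 2.1 uses only arithmetic and comparisons, so it is valid over any ordered field. No corresponding claim holds for the step in [9, 10] at which a minimum is attained. In the whole proof of Theorem 2.1, compactness is used once.

**Remark 2.2** In (b), the ball may be replaced by any bounded open set $\Omega$, as in the finite-dimensional statement of [7]. Indeed, let $x\in K\setminus\bar\Omega$. The open segment from $x^{\rm ref}$ to $x$ meets $\partial\Omega$ at some $v\in K$. The vectors $v-x^{\rm ref}$, $x-v$ and $x-x^{\rm ref}$ are positive multiples of one another. So (1.1) gives $\langle F(v),x-v\rangle\ge0$, and pseudomonotonicity gives $\langle F(x),x-x^{\rm ref}\rangle\ge0$. Hence $L_<(F,x^{\rm ref})\subset\bar\Omega$, and (a) holds.

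For monotone $F$, Lemma 2.1 is often deduced from the minimax theorem and the inequality $g_i(x_j)+g_j(x_i)\le0$. The next example shows that this inequality is not available here.

**Example 2.1** Let $K=[0,1]$, with $F(x)=2$ for $x\le1/2$ and $F(x)=1$ for $x>1/2$. Since $F$ is positive, it is pseudomonotone and upper sign continuous. Thus Theorem 2.1 applies, although $F$ is discontinuous. For $x_1=0$ and $x_2=1$ we have $g_1(x_2)+g_2(x_1)=1>0$.

## 3 Pseudomonotone GVIs

For a multifunction $\Phi:K\rightrightarrows X^*$, the problem $\mathrm{GVI}(K,\Phi)$ asks for $u\in K$ and $u^*\in\Phi(u)$ such that $\langle u^*,y-u\rangle\ge0$ for all $y\in K$. The multifunction is *pseudomonotone* if
$$\langle y^*,x-y\rangle\ge0\ \Longrightarrow\ \langle x^*,x-y\rangle\ge0$$
for all $x,y\in K$, $x^*\in\Phi(x)$ and $y^*\in\Phi(y)$. It is *lower semicontinuous* if $\{x\in K:\Phi(x)\cap W\ne\emptyset\}$ is relatively open in $K$ for every weak\* open set $W\subset X^*$. Lower semicontinuity for the norm topology of $X^*$ implies this property.

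The following result contains [12, Theorems 2.2 and 3.2]. There the values are assumed closed and convex so that Michael's theorem can supply a continuous selection. For us an arbitrary selection suffices.

**Theorem 3.1** *Let $\Phi:K\rightrightarrows X^*$ be pseudomonotone with nonempty values. Assume that $\Phi$ is lower semicontinuous or has a continuous selection. The following are equivalent.*

(a) *For some $x^{\rm ref}\in K$, the set $\{x\in K:\inf_{x^*\in\Phi(x)}\langle x^*,x-x^{\rm ref}\rangle<0\}$ is bounded (possibly empty).*

(b) *For some open ball $\Omega$ and some $x^{\rm ref}\in K\cap\Omega$, one has $\inf_{x^*\in\Phi(x)}\langle x^*,x-x^{\rm ref}\rangle\ge0$ for all $x\in K\cap\partial\Omega$.*

(c) $\mathrm{GVI}(K,\Phi)$ *has a solution.*

*Proof* If $x^{\rm ref}$ is a solution, pseudomonotonicity makes the set in (a) empty. If (a) holds, any open ball containing that set and $x^{\rm ref}$ satisfies (b).

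Assume (b). Every selection $F$ of $\Phi$ is pseudomonotone and satisfies (1.1), and every solution of $\mathrm{VI}(K,F)$ solves $\mathrm{GVI}(K,\Phi)$. By Theorem 2.1, it is enough to find a selection satisfying (1.2). A continuous selection does so.

If $\Phi$ is lower semicontinuous, let $F$ be any selection. Fix $u,w\in K$, write $d=w-u$ and $u_t=u+td$, and suppose that $\langle F(u_t),d\rangle\ge0$ for all $t\in(0,1)$. Since $u_t-u_{t/2}=(t/2)d$, pseudomonotonicity of $\Phi$ at the points $u_{t/2}$ and $u_t$ gives
$$\langle x^*,d\rangle\ge0\quad\forall x^*\in\Phi(u_t),\ \forall t\in(0,1).$$
So each $\Phi(u_t)$ misses the weak\* open set $\{x^*:\langle x^*,d\rangle<0\}$. By lower semicontinuity, $\Phi(u)$ misses it too. In particular $\langle F(u),d\rangle\ge0$, which proves (1.2). $\square$
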